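# A Short Proof of the Decomposition Results behind Dual Cuts for the Cutting Stock Problem

Claude

*Autonomous unpublished manuscript*

In this paper, we revisit the dual cuts that Clautiaux, Alves, Valério de Carvalho and Rietz (2011) designed for the cutting stock problem. Their two specialized families of cuts rest on a decomposition result: a maximal dual solution that satisfies certain linear bounds is a convex combination of a known step solution, $\pi^0$ or $\pi^1$, and a second dual solution. The original proofs use an extremality lemma and fourteen cases. We give one short argument for both solutions, which needs no such lemma and distinguishes only two kinds of patterns. It also applies to the step solutions with intermediate thresholds, and to more general bounds. Then we derive the cuts. Two of them are invalid as written in the authors' manuscript, and for these we give counterexamples and prove corrected statements.

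*Key words:* cutting stock; column generation; dual cuts; dual-feasible functions

---

## 1. Introduction

In the cutting stock problem (CSP), items with given sizes and demands have to be cut from as few rolls of length $C$ as possible. The linear relaxation of the model of Gilmore and Gomory (1961) is usually solved by *column generation*, which may converge slowly when the dual values are unstable.

Valério de Carvalho (2005) accelerated this process with *dual cuts*, that is, additional constraints on the dual variables. The theory of these constraints was developed by Ben Amor et al. (2006) and by Gschwind and Irnich (2016). Clautiaux et al. (2011), hereafter CAVR, went further. Once the value of a dual solution $\sigma$ has been recorded, its convex combinations with other solutions need not be examined. CAVR gave a general criterion for recognizing these combinations (their Lemma 1) and a corresponding cut (their Proposition 7). They then studied the two solutions

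$$
\pi^0_i=\begin{cases}0& i<C/2\\ 1/2& i=C/2\\ 1& i>C/2\end{cases}
\qquad\qquad
\pi^1_i=\begin{cases}0& i\le C/3\\ 1/2& C/3<i<2C/3\\ 1& i\ge 2C/3.\end{cases}
$$

Their Propositions 8 and 10 give explicit bounds under which a maximal solution can be decomposed using $\pi^0$ or $\pi^1$. No statement of CAVR is labelled as a theorem, and we regard these decompositions as the main result. They are proved from the general criterion by locating $i$, $j$ and $i+j$ among the breakpoints, which takes five cases for $\pi^0$ and nine for $\pi^1$. We know of no other proof.

Related questions have been studied for *dual-feasible functions* (Alves et al., 2016). Köppe and Wang (2017), for example, test extremality through additivity relations, in the tradition of Gomory and Johnson (1972). Step solutions with values in $\{0,1/2,1\}$ are also familiar from the study of the $1/k$-facets of the master knapsack polytope (Shim et al., 2017).

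Our approach is to examine whole patterns instead of additivity relations. Both hypotheses of CAVR imply that small items have a lower dual value per unit of length than medium ones. Hence small items that fit in a gap of medium length are worth no more than one item of that length. This is the ratio bound of Dantzig (1957) for the knapsack problem. Our contribution is to observe that this bound and symmetry give both decompositions at once, in a more general form (Proposition 3 and Corollary 1).

For completeness, we also prove the general criterion and derive the cuts. There we follow the ideas of CAVR, apart from the treatment of zero demands and two corrections: their Propositions 7 and 11 are false as written (Discussions 1 and 3). All references to CAVR are to the authors' manuscript.

Section 2 fixes the notation and proves the known facts that we use. Section 3 deals with the decompositions and the cuts. The main proof is in Section 3.2.1, and it does not depend on Section 3.1.

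## 2. Definitions and known results

In this section we recall the dual problem, its maximal solutions, and the bounds that they satisfy. The set of sizes is $I=\{1,\dots,C\}$, and size $i$ has demand $b_i\ge0$. For every vector $x\in\mathbb R^I$ we set $x_0=0$.

### 2.1. The dual of the Gilmore–Gomory model

A *pattern* $p$ is a multiset of sizes whose total length is at most $C$. We write $x(p)$ for the sum of the values $x_i$ over the items of $p$, counted with multiplicity. The dual of the linear relaxation of the CSP is

$$
\max\Big\{v(\pi)=\sum_{i\in I}b_i\pi_i\ :\ \pi\ge0,\quad \pi(p)\le1\text{ for every pattern }p\Big\}. \tag{1}
$$

Its feasible points are the *dual solutions*, and its optimal value is denoted by $OPT$.

### 2.2. Maximal solutions and symmetry

A dual solution is *maximal* if no other dual solution is at least as large in every component. Since the feasible set is compact and $b\ge0$, some maximal solution is optimal.

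**Definition 1.** *A vector $x$ is* symmetric *if $x_i+x_{C-i}=1$ for $0\le i\le C$. It is* superadditive *if $x_j+x_k\le x_{j+k}$ whenever $j+k\le C$.*

**Proposition 1** (see Carlier and Néron, 2007). *The following are equivalent:*

(a) *$x$ is a maximal dual solution;*

(b) *$x$ is nonnegative, superadditive and symmetric;*

(c) *$x$ is a symmetric dual solution.*

*Proof.* Assume (a). As $x_i$ cannot be increased, $i$ belongs to a pattern of value 1. Let $p_i$ be this pattern with one copy of $i$ removed. Adding to $p_i$ any pattern $q$ of length at most $i$ gives a pattern, so

$$x(q)\le x_i\quad\text{for every pattern $q$ of length at most } i. \tag{2}$$

This yields superadditivity. Since $p_i$ has length at most $C-i$, it also yields $1-x_i=x(p_i)\le x_{C-i}$. The pattern $\{i,C-i\}$ gives the reverse inequality, and (b) follows.

If (b) holds, then $x$ is nondecreasing and $x(p)\le x_C=1$ for every pattern, which gives (c). If (c) holds, increasing $x_i$ violates the constraint of the pattern $\{i,C-i\}$, which gives (a). □

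**Definition 2.** *Let $\sigma$ and $\pi$ be maximal solutions. We call $\sigma$ a* component *of $\pi$ if*

$$\pi=\varepsilon\sigma+(1-\varepsilon)\rho \tag{3}$$

*for some $0<\varepsilon<1$ and some maximal solution $\rho$.*

Note that $\rho\neq\sigma$ unless $\pi=\sigma$.

### 2.3. Elementary bounds

Let $u_0=0$, and for $i\in I$ let $u_i=1/\lfloor C/i\rfloor$ and $l_i=1-u_{C-i}$. A roll can hold $\lfloor C/i\rfloor$ items of size $i$, so every dual solution has $\pi_i\le u_i$. By symmetry, every maximal solution has $\pi_i\ge l_i$. CAVR attribute these bounds to Caprara et al. (2005). In particular, a maximal solution satisfies

$$\pi_i\ge1/2\quad\text{for } i\ge C/2. \tag{4}$$

## 3. Decompositions and dual cuts

We first consider an arbitrary known solution. Then we turn to $\pi^0$ and $\pi^1$, which we treat together and directly.

### 3.1. An arbitrary known solution

#### 3.1.1. Recognizing a component

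The following is the usual description of a face of a polytope by its tight constraints.

**Lemma 1.** *Let $\sigma$ and $\pi$ be maximal solutions. Then $\sigma$ is a component of $\pi$ if and only if, for all $i,j,k\in I$ with $j+k\le C$,*

$$\pi_i=0\ \Rightarrow\ \sigma_i=0,\qquad\quad \pi_j+\pi_k=\pi_{j+k}\ \Rightarrow\ \sigma_j+\sigma_k=\sigma_{j+k}. \tag{5}$$

*Proof.* The vector $\rho$ defined by (3) is symmetric. By Proposition 1, it is maximal exactly when $g(\pi)\ge\varepsilon g(\sigma)$ for each of the forms $g(x)=x_i$ and $g(x)=x_{j+k}-x_j-x_k$. These finitely many forms are nonnegative at $\pi$ and at $\sigma$. Thus a suitable $\varepsilon$ exists exactly when $g(\pi)=0$ implies $g(\sigma)=0$. □

Hence $\pi$ is a proper convex combination of two distinct maximal solutions if and only if (5) holds for some maximal $\sigma\ne\pi$. This is Lemma 1 of CAVR.

#### 3.1.2. The resulting cuts

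Fix a maximal solution $\sigma$. Let $i^*$ be the least size with $\sigma_{i^*}>0$, and let $\Delta$ be the set of pairs $(j,k)$ with $j\le k$ and $\sigma_j+\sigma_k<\sigma_{j+k}$. For $(j,k)\in\Delta$, define $t^{jk}_i$, by increasing $i$, as the largest of the following numbers:

- $l_i$, and $t^{jk}_a+t^{jk}_{i-a}$ for $0<a<i$;
- $l_{j+k}-u_k$, if $i=j$;
- $l_{j+k}-u_j$, if $i=k$.

Given weights $\lambda_i\ge0$, let $\mu_{jk}=\min\{\lambda_j,\lambda_k\}$ for $j<k$, and let $\mu_{jj}=\lambda_j/2$.

**Proposition 2** (Proposition 7 of CAVR, corrected). *If $v(\sigma)<OPT$, then every optimal maximal solution $\pi$ either has $\pi_{i^*}=0$, or satisfies, for all $\lambda\ge0$,*

$$\sum_{i\in I}\lambda_i\pi_i\ \ge\ \min_{(j,k)\in\Delta}\Big\{\mu_{jk}\,l_{j+k}+\sum_{i\in I\setminus\{j,k\}}\lambda_i\,t^{jk}_i\Big\}. \tag{6}$$

*Proof.* A decomposition (3) would give $v(\pi)<OPT$, so one of the implications (5) fails. If $\pi_i=0<\sigma_i$ for some $i$, then $i^*\le i$ and $\pi_{i^*}=0$. Otherwise $\pi_j+\pi_k=\pi_{j+k}\ge l_{j+k}$ for some $(j,k)\in\Delta$. The indices in $\{j,k\}$ then contribute at least $\mu_{jk}l_{j+k}$ to the left side of (6). Moreover, $\pi_i\ge t^{jk}_i$ for all $i$, by induction from $l\le\pi\le u$ and superadditivity. □

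**Discussion 1.** The statement of CAVR has $\lambda_{j+k}$ in place of $\mu_{jk}$, and it interchanges $u_j$ and $u_k$. In that form it can fail. Take $C=5$, $\sigma=\pi^0$, $b=(1,1,0,0,0)$ and $\lambda=(0,0,1,1,0)$. No size up to $C/2$ has a positive value in $\sigma$, so CAVR drop the alternative $\pi_{i^*}=0$. Here $\Delta=\{(1,2),(2,2)\}$, $l_3=1/2$ and $l_4=4/5$, so their cut implies $\pi_3+\pi_4\ge2l_3+l_4=9/5$. However, the solution $(i/C)_{i\in I}$ shows that $OPT\ge3/5>v(\sigma)$, and every optimal solution has $\pi_3+\pi_4\le2-\pi_1-\pi_2\le7/5$.

The uncorrected statement does hold whenever $\Delta$ contains a pair with $j+k<C/2$. For such a pair $l_{j+k}=0$, so the first term vanishes and the numbers $t_i^{jk}$ are lower bounds for *every* maximal solution. Their cut then removes no maximal solution. If there is no such pair, then $\sigma_i=i\sigma_1$ for all $i<C/2$, and by symmetry $\sigma$ lies on the segment joining $\pi^0$ to $(i/C)_{i\in I}$. The correction can therefore be needed only on this segment.

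### 3.2. The solutions $\pi^0$ and $\pi^1$

Fix a real number $\tau$ with $C/3\le\tau<C/2$. We call a size $i\in I$ *small* if $i\le\tau$, *large* if $i\ge C-\tau$, and *medium* otherwise. From now on, $\sigma$ is the step vector

- $\sigma_i=0$ if $i$ is small,
- $\sigma_i=1/2$ if $i$ is medium,
- $\sigma_i=1$ if $i$ is large.

Only small items fit beside a large one, and three medium items do not fit in a roll. Thus $\sigma$ is a dual solution. It is symmetric, hence maximal. The choice $\tau=C/3$ gives $\pi^1$, and any $\tau$ close enough to $C/2$ gives $\pi^0$.

#### 3.2.1. Solutions that have $\pi^0$ or $\pi^1$ as a component

We now prove the main result.

**Proposition 3.** *Let $\pi$ be a maximal solution and let $0<s\le1/C$. If $\pi_i<si$ for every small size $i$, and $\pi_i\ge si$ for every medium size $i$, then $\sigma$ is a component of $\pi$.*

*Proof.* Choose $0<\varepsilon<\min\{s,1/2\}$ such that $\pi_i\le(s-\varepsilon)i$ for every small $i$, and put

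$$\rho=\frac{\pi-\varepsilon\sigma}{1-\varepsilon},\qquad s'=\frac{s-\varepsilon}{1-\varepsilon}>0 .$$

Since $\sigma$ vanishes on small sizes, $\sigma_r\le 1\le r$, and $\pi_C=1\ge sC$, we have

$$0\le\rho_i\le s'i\quad(i\text{ small}),\qquad\qquad\rho_r\ge s'r\quad(r\text{ medium, or }r=C). \tag{7}$$

For large $i$, (4) gives $\pi_i\ge1/2>\varepsilon$. Hence $\rho\ge0$. Also, $\rho$ is symmetric because $\pi$ and $\sigma$ are. It remains to check that $\rho(p)\le1$ for every pattern $p$.

If $p$ contains a large item or two medium items, then $\sigma(p)=1$, and

$$\rho(p)=\frac{\pi(p)-\varepsilon}{1-\varepsilon}\le1 .$$

Otherwise $p$ consists of small items and at most one medium item. Let $m$ be the size of that item, with $m=0$ if there is none. The small items fit in the length $C-m$, which is medium or equal to $C$. By (7),

$$\rho(p)\le\rho_m+s'(C-m)\le\rho_m+\rho_{C-m}=1 .$$

Thus $\rho$ is a symmetric dual solution, hence maximal, and $\pi=\varepsilon\sigma+(1-\varepsilon)\rho$. □

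**Corollary 1** (Propositions 8 and 10 of CAVR). *Let $\pi$ be a maximal solution.*

1. *If $\pi_i<i/C$ for all $1\le i<C/2$, then $\pi^0$ is a component of $\pi$.*
2. *If $\pi_i<3i/(4C)$ for all $1\le i\le C/3$, and $\pi_i\ge3i/(4C)$ for all $C/3<i<C/2$, then $\pi^1$ is a component of $\pi$.*

*Proof.* Apply Proposition 3 with $\sigma=\pi^0$ and $s=1/C$, or with $\sigma=\pi^1$ and $s=3/(4C)$. Only the medium sizes $i\ge C/2$ are not covered by the hypotheses. In both cases they satisfy $si\le1/2\le\pi_i$, by (4). □

**Discussion 2.** The proof explains the constant $3/(4C)$: it is the slope of the line through the origin that reaches the value $1/2$ at size $2C/3$. Other slopes give further decompositions, even for $\pi^1$. For $C=7$, the maximal solution $(0,\frac29,\frac12,\frac12,\frac79,1,1)$ fails the hypothesis of part 2, since $2/9>3/14$. Proposition 3 applies to it with $s=1/8$.

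#### 3.2.2. The resulting cuts

The cuts of CAVR take into account which sizes have a positive demand. The same proof provides this refinement.

**Proposition 4.** *Assume that $v(\sigma)<OPT$ and $0<s\le1/C$, and let $\pi$ be an optimal maximal solution. Then $\pi_j\ge sj$ for some small $j$ with $b_j>0$, or $\pi_j<sj$ for some medium $j$ with $b_j+b_{C-j}>0$.*

*Proof.* Suppose not. Define $\varepsilon$, $\rho$ and $s'$ as in Proposition 3, considering only small sizes of positive demand when choosing $\varepsilon$. Then (7) holds for these sizes, for $r=C$, and for medium $r$ with $b_r+b_{C-r}>0$.

The proof of Proposition 3 needs no other instance of (7) to show that $\rho_i\ge0$ when $b_i>0$, and that $\rho(p)\le1$ when all items of $p$ have positive demand. Setting the other entries of $\rho$ to zero therefore gives a dual solution of value $v(\rho)$. Hence $v(\pi)=\varepsilon v(\sigma)+(1-\varepsilon)v(\rho)<OPT$, a contradiction. □

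**Corollary 2.** *Let $\pi$ be an optimal maximal solution, let $I_1=\{1,\dots,\lfloor C/2\rfloor\}$, and let $\lambda\ge0$.*

1. *If $v(\pi^0)<OPT$, then*
$$\sum_{i\in I_1}\lambda_i\pi_i\ \ge\ \min_{j<C/2,\ b_j>0}\ \sum_{i\in I_1}\lambda_i\Big\lfloor\frac ij\Big\rfloor\frac jC. \tag{8}$$

2. *If $\pi_j\ge3j/(4C)$ for some $j\le C/3$ with $b_j>0$, then*
$$\sum_{i\in I_1}\lambda_i\pi_i\ \ge\ \min_{j\le C/3,\ b_j>0}\ \sum_{i\in I_1}\lambda_i\Big\lfloor\frac ij\Big\rfloor\frac{3j}{4C}. \tag{9}$$

3. *If there is no such $j$ and $v(\pi^1)<OPT$, then*
$$\sum_{i\in I_1}\lambda_i\pi_i\ \le\ \max_{\substack{C/3<j<C/2\\ b_j+b_{C-j}>0}}\Big\{\sum_{i=1}^{j}\lambda_i\,\frac{3j}{4C\lfloor j/i\rfloor}+\sum_{j<i\le C/2}\lambda_iu_i\Big\}. \tag{10}$$

*Proof.* By (2), $\pi_i\ge\lfloor i/j\rfloor\pi_j$ for all sizes $i$ and $j$. Multiplying by $\lambda_i$ and summing gives part 2.

For part 1, apply Proposition 4 to $\pi^0$ with $s=1/C$. The second alternative is excluded by (4), so $\pi_j\ge j/C$ for some $j<C/2$ with $b_j>0$. The same summation gives (8).

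For part 3, apply Proposition 4 to $\pi^1$ with $s=3/(4C)$. It gives a medium $j$ with $b_j+b_{C-j}>0$ and $\pi_j<3j/(4C)<1/2$, so $j<C/2$ by (4). Now use $\pi_i\le\pi_j/\lfloor j/i\rfloor$ for $i\le j$, and $\pi_i\le u_i$ for $i>j$. □

**Discussion 3.** Parts 1 and 2 give Propositions 9 and 12 of CAVR, where we read an "item" as a size of positive demand. Part 3 corrects their Proposition 11, in which the maximum is restricted to $b_j>0$.

That restriction is not valid. Take $C=11$, $b_5=b_7=1$, and no other demand. The step solution with $\tau=4$ attains the upper bounds $\pi_5=1/2$ and $\pi_7=1$. Every optimal solution therefore has these two values and vanishes on the sizes up to 4. Moreover, $v(\pi^1)=1<OPT=3/2$. The restricted maximum admits only $j=5$. With $\lambda_5=1$ and all other weights zero, it would require $\pi_5\le15/44$, which excludes every optimal solution.

## 4. Conclusion

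The decompositions of CAVR for $\pi^0$ and $\pi^1$ both follow from a comparison of dual values per unit of length. Checking this comparison on patterns replaces the extremality lemma and the fourteen cases with two displayed inequalities, and it covers every threshold $C/3\le\tau<C/2$ and every slope $0<s\le1/C$. The associated cuts follow, two of them in corrected form.

We have made no computational experiments. It remains to be seen whether choosing the threshold and the slope according to the instance improves the convergence of column generation.
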